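# Which Couplings Make Nonconvex Nonsmooth Games Tractable? A Dichotomy for Clarke–Nash Equilibria under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player games in which each player pays an arbitrary nonconvex, nonsmooth, expectation-valued private cost in many variables, plus a smooth coupling cost that involves a fixed number of variables per player. Approximate Clarke–Nash equilibria (CNE) are known to have polynomial sample complexity when the coupling has a potential. We determine exactly which bilinear couplings admit such a guarantee. Call a coupling *solvable* if it has a pure Nash equilibrium for all finite action sets and all private costs. For every solvable coupling, bilinear or not, we give a zeroth-order scheme with polynomial sample complexity. For every unsolvable bilinear coupling, every randomized algorithm needs exponentially many queries, even for smooth private costs with exact gradients. Thus local equilibria are always efficiently computable precisely when global equilibria always exist. The lower bound covers two players who interact through one zero-sum product of scalars. It also extends to every nonlinear coupling with an unsolvable linearization. Consequently, Cournot competition with a decreasing nonlinear demand and arbitrary private costs is tractable if and only if quantities are strategic substitutes.

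## 1 Introduction

A single decision maker can find an approximately stationary point of a Lipschitz function with polynomially many samples. When several such decision makers interact, the outcome depends on how they are coupled. We consider the game

$$
\min_{x_i=(q_i,z_i)\in X_i}\ f_i(x)\triangleq \underbrace{\mathbb E\big[\tilde h_i(x_i,\xi)\big]}_{\triangleq\, h_i(x_i)}+\,m_i(q_1,\dots,q_N),\qquad i\in[N],\tag{G}
$$

where $X_i=Q_i\times Z_i\subseteq\mathbb R^{n_i}$ is compact and convex. The *public* variable $q_i\in Q_i\subseteq\mathbb R^{k_i}$ affects the rivals, and the *private* variable $z_i$ does not.

The coupling $m=(m_i)_{i=1}^N$ is fixed and known. It is $C^3$ near $Q=\prod_iQ_i$, and each $Q_i$ has nonempty interior. The private costs $h_i$ are unknown, may be nonconvex and nonsmooth, and may have arbitrarily many variables. This is the private-plus-coupling model of Xiao [20], with the number of public variables held fixed.

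### 1.1 Motivating Examples

**Cournot games with nonlinear demand.** Firm $i$ chooses an output $q_i\in[0,q_{\max}]$ and an operating plan $z_i$. Economies of scale make its cost nonconvex. The coupling is $m_i(q)=-q_i\,p(\sum_jq_j)$, which has an exact potential only when the inverse demand $p$ is affine.

**Differentiated products.** Linear demand leads to $m_i(q)=q_i(q_i+\sum_{j\ne i}M_{ij}q_j)$ with $M_{ij}>0$. Symmetric cross effects give a potential, but estimated cross effects are rarely symmetric.

**A single adversarial channel.** Two players may have $m_1=q_1q_2=-m_2$ with scalar $q_1,q_2$. This coupling is monotone, so the game is easy when the private costs are convex.

### 1.2 Related Work

**Schemes for nonconvex games.** We use the CNE concept of Cui and Pang [5]. Gradient-response schemes converge under growth or sharpness conditions [21], and best-response schemes under contraction or potentiality [12, 22]. The closest algorithmic work is [20]. It combines potentiality with randomized smoothing [13, 14] and reaches an $\epsilon$-equilibrium of the $\eta$-smoothed game with $\mathcal O(L^4n^{3/2}N^3\eta^{-1}\epsilon^{-4})$ samples. Its structural hypothesis concerns the coupling alone, which suggests the question below.

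**Lower bounds.** Brouwer fixed points require exponentially many queries, for deterministic [10] and for randomized algorithms [1]. Daskalakis, Skoulakis and Zampetakis [6] proved hardness of min-max optimization under joint constraints. For product constraints, Bernasconi and Castiglioni [2] proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender [3] proved an exponential query bound. In these constructions the hard instance is encoded in a high-dimensional interaction between the players. Our interaction is prescribed and has constant dimension. Complexity thresholds for Cournot competition on networks of markets are studied in [9].

**Existence of pure equilibria.** Without convexity, pure equilibria exist in potential games [16], in supermodular games [19], and in aggregative games of strategic substitutes [11, 17]. These results use global best responses, which cannot be computed efficiently in (G).

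> **Question.** For which couplings can an approximate CNE be computed with polynomially many samples, whatever the private costs are?

### 1.3 Main Contributions and Outline

Let $M(q)$ be the block matrix with blocks $M_{ij}(q)=\nabla^2_{q_iq_j}m_i(q)$ for $i\neq j$ and zero diagonal blocks. We call $m$ *bilinear* if $M(q)$ is constant.

Let $s$ bound the dimensions, diameters, Lipschitz constants and inverse accuracy of an instance. A coupling is *tractable* if $\mathrm{poly}(s)$ stochastic function evaluations suffice. It is *intractable* if $2^{s^{c}}$ exact first-order queries are necessary for some $c>0$. Section 2 gives the formal definitions.

**Theorem 1.1 (Dichotomy).**

(i) *If $m$ is solvable, then $m$ is tractable.*

(ii) *If $M(\bar q)$ is unsolvable for some $\bar q\in\operatorname{int}Q$, then $m$ is intractable.*

*In particular, a bilinear coupling is tractable if it is solvable, and intractable otherwise.*

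Table 1 lists consequences proved in Section 6. In each row, all remaining cases are intractable.

| Coupling | Tractable exactly when |
|---|---|
| Bilinear, two players | it has a weighted potential, or one player ignores the other |
| Linear differentiated substitutes | it has a weighted potential |
| Cournot with $p'<0$ | $p'(S)+\min\{S,q_{\max}\}\,p''(S)\le0$ on $[0,Nq_{\max}]$ |

*Table 1: Exact tractability criteria.*

The proof has three components.

- **A scheme without a potential (Section 3).** Each player tabulates its best known strategy for each value of its public variable. The players repeatedly solve the tabulated game and take a smoothed gradient step. Table entries only decrease.
- **Hardness through one scalar channel (Section 4).** A zero-sum product of two scalars can force a minimizing player to locate a high-index saddle point of its own private cost.
- **From nonexistence to hardness (Section 5).** A finite game without a pure equilibrium lets us raise the Morse index of every stationary point. After finitely many repetitions, the construction of Section 4 can be inserted at all of them.

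Section 7 concludes, and Appendix A contains a deferred proof.

**Notations.** We write $\Pi_X$ for the Euclidean projection, $\mathbb B$ for the unit ball and $\mathbf 1$ for the all-ones vector. The *pseudo-gradient* of a smooth game is $F=(\nabla_{x_i}f_i)_{i=1}^N$. The letters $C$ and $c$ denote large and small positive constants. They may depend on the coupling and on other fixed objects, but never on $s$.

## 2 Preliminaries

### 2.1 Smoothing and Approximate Equilibria

The Goldstein subdifferential $\partial^C_\eta h(x)$ is the convex hull of the Clarke subdifferentials of $h$ over $x+\eta\mathbb B$ [8]. Let $h^\eta(x)=\mathbb E[h(x+\eta u)]$, with $u$ uniform on $\mathbb B$.

**Lemma 2.1 ([14, Lemma 2.4 and Proposition 2.5]).** *Let $X\subseteq\mathbb R^n$ be compact and convex, and let $h$ be $L$-Lipschitz near $X+\eta\mathbb B$. On $X$, the gradient $\nabla h^\eta$ is $(L\sqrt n/\eta)$-Lipschitz, belongs to $\partial_\eta^Ch$, and equals $\frac{n}{2\eta}\mathbb E[(h(x+\eta e)-h(x-\eta e))e]$, where $e$ is uniform on the unit sphere.*

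**Definition 2.1.** A profile $x\in X=\prod_iX_i$ is an *$(\eta,\epsilon)$-CNE* if for each $i$ there is $v_i\in\partial^C_\eta h_i(x_i)$ with
$$\|x_i-\Pi_{X_i}[x_i-v_i-\nabla_{x_i}m_i(q)]\|\le\epsilon .$$

By outer semicontinuity of the Clarke subdifferential, limit points of such profiles as $\eta,\epsilon\to0$ are exact CNE.

For $s\geq2$, an instance of $\mathsf{CNE}_m(s)$ is a game (G) in which each $Z_i$ has dimension and diameter at most $s$, and each $\tilde h_i(\cdot,\xi)$ is $s$-Lipschitz on $X_i+\mathbb B$. An oracle call draws $\xi$ and evaluates one $\tilde h_i(\cdot,\xi)$ at two points. The task is to find a $(1/s,1/s)$-CNE with probability at least $2/3$.

**Definition 2.2.** The coupling $m$ is *tractable* if $\mathsf{CNE}_m(s)$ can be solved with $\mathrm{poly}(s)$ calls. It is *intractable* if, for some $c>0$ and all large $s$, every randomized algorithm needs $2^{s^c}$ calls in the worst case, even when each $h_i$ has an $s$-Lipschitz gradient and the oracle returns $h_i$ and $\nabla h_i$ exactly.

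### 2.2 Solvable Couplings

**Definition 2.3.** The coupling $m$ is *solvable* if, for all nonempty finite sets $\mathcal A_i\subseteq Q_i$ and all functions $c_i:\mathcal A_i\to\mathbb R$, the finite game with costs $c_i(a_i)+m_i(a)$ has a pure Nash equilibrium. A matrix $M$ with zero diagonal blocks is solvable if the coupling $m_i(q)=\sum_{j\ne i}q_i^\top M_{ij}q_j$ is solvable.

Terms of $m_i$ that depend only on $q_i$, or only on $q_{-i}$, do not affect solvability. Hence a bilinear coupling is solvable if and only if its matrix is. By translation and scaling, solvability of $M$ does not depend on $Q$.

We say that $M$ has a *weighted potential* if $w_iM_{ij}=w_jM_{ji}^\top$ for some weights $w_i>0$. Such a matrix is solvable, because a minimizer of $\sum_iw_ic_i(a_i)+\sum_{i<j}w_ia_i^\top M_{ij}a_j$ is an equilibrium.

### 2.3 Query Lower Bounds

**Theorem 2.1 (Babichenko [1]).** *There are constants $\lambda,\epsilon_0>0$ with the following property. Suppose that a randomized algorithm queries a map $\Phi:[0,1]^d\to[0,1]^d$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$, and finds $u$ with $\|\Phi(u)-u\|_\infty\le\epsilon_0$ with probability at least $2/3$. Then it makes $2^{\Omega(d)}$ queries in the worst case.*

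We call a family of oracle problems $\mathsf P(s)$ *hard* if each such $\Phi$ determines an instance with $s=\mathrm{poly}(d)$ such that:

- its dimensions and feasible sets depend only on $d$;
- each oracle call can be answered with $\mathrm{poly}(d)$ queries to $\Phi$;
- each solution yields an $\epsilon_0$-fixed point after $\mathrm{poly}(d)$ further queries.

In all our families, increasing $s$ enlarges the class of instances and tightens the accuracy. A hard family therefore requires $2^{s^c}$ randomized queries for all large $s$.

An instance of $\mathsf{SAD}(s)$ is a function $g$ on $\mathbb R^J\times\mathbb R^J$, with $J\le s$, whose gradient is bounded by $s$ and is $s$-Lipschitz. The oracle returns $g$ and $\nabla g$. A solution is a point where the gradient of $-\alpha^\top u+g(\alpha,u)$ has norm at most $1/s$.

**Proposition 2.1.** *The family $\mathsf{SAD}$ is hard.*

This is an unconstrained form of the main result of [3]. Since we need it for randomized algorithms, Appendix A gives a short proof based on the gadget of [2, 3].

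## 3 Stochastic Nonconvex Nonsmooth Games with Solvable Couplings

> **Assumption A.**
>
> (A1) Each $\tilde h_i(\cdot,\xi)$ is $L$-Lipschitz near $X_i+\eta\mathbb B$. Moreover, $\operatorname{diam}X_i\le D_X$, $n_i\le n$ and $k_i\le k$.
>
> (A2) For some $\ell\ge1$, each $\nabla_{q_i}m_i(\cdot,q_{-i})$ is $\ell$-Lipschitz and $|m_i(q)-m_i(q')|\le\ell\max_j\|q_j-q'_j\|$.
>
> (A3) The coupling $m$ is solvable.

Fix $x^0\in X$ and put
$$\gamma=\frac1{\ell+L\sqrt n/\eta},\qquad \tau=\frac{\gamma\epsilon^2}{80},\qquad R_h=L(D_X+\eta).$$
Choose a $(\tau/\ell)$-net of $Q_i$ with at most $(1+2\ell D_X/\tau)^k$ points, and let $\pi_i$ map $Q_i$ to a nearest net point.

The scheme uses two mini-batch estimators. A *value estimate* at $x_i$ averages independent copies of $\tilde h_i(x_i+\eta u,\xi)-\tilde h_i(x_i^0,\xi)$. These have mean $h_i^\eta(x_i)-h_i(x_i^0)$ and modulus at most $R_h$. A *gradient estimate* averages sampled versions of the two-point expression in Lemma 2.1. These have mean $\nabla h_i^\eta(x_i)$ and norm at most $nL$.

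**Algorithm 1 (Tabulated smoothed gradient scheme).** Player $i$ keeps a set $\mathcal A_i$ of net points. For each $a\in\mathcal A_i$ it stores a strategy $x_i[a]$ and a value estimate $c_i(a)$ at that strategy. Initially it stores only $x_i^0$, at $\pi_i(q_i^0)$. Repeat the following steps.

1. Find a pure equilibrium $a$ of the finite game with costs $c_i(a_i)+m_i(a)$. Set $x_i=x_i[a_i]$ for all $i$.
2. For each $i$, let $v_i$ be a gradient estimate at $x_i$ plus $\nabla_{x_i}m_i(q)$. Set $x_i^+=\Pi_{X_i}[x_i-\gamma v_i]$.
3. If $\|x_i^+-x_i\|\le\gamma\epsilon/2$ for all $i$, return $x$.
4. Otherwise choose a player $i$ that fails the test, and let $a'=\pi_i(q_i^+)$. Create or overwrite its entry at $a'$ with $x_i^+$ and a new value estimate.

**Theorem 3.1 (Complexity of Algorithm 1).** *Suppose that Assumption A holds. Let $\nu\in(0,1)$ and*
$$T=1+N\Big(1+\frac{2\ell D_X}{\tau}\Big)^k\Big(1+\frac{2R_h}{\tau}\Big).$$
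*With suitable batch sizes, and with probability at least $1-\nu$, Algorithm 1 returns an $(\eta,\epsilon)$-CNE within $T$ iterations. The number of oracle calls is*
$$\mathcal O\Big(T\Big(N+\frac{Nn^2L^2}{\epsilon^2}+\frac{R_h^2}{\tau^2}\Big)\log\frac{2NT}\nu\Big).$$

*Proof.* Use gradient batches of size $\mathcal O((1+n^2L^2\epsilon^{-2})\log(2NT/\nu))$ and value batches of size $\mathcal O((1+R_h^2\tau^{-2})\log(2NT/\nu))$. Apply Hoeffding's inequality in Euclidean space [18], conditionally on the past, and take a union bound. With probability at least $1-\nu$, all gradient errors in the first $T$ iterations are at most $\epsilon/8$, and all value errors are at most $\tau$. We work on this event. Step 1 is well defined by (A3).

If the scheme stops, nonexpansiveness of the projection gives
$$\gamma^{-1}\big\|x_i-\Pi_{X_i}[x_i-\gamma(\nabla h_i^\eta(x_i)+\nabla_{x_i}m_i(q))]\big\|\le\epsilon .$$
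The left side is nonincreasing in the stepsize, and $\gamma\le1$. By Lemma 2.1, $x$ is an $(\eta,\epsilon)$-CNE.

Now consider step 4, and let $r=\|x_i^+-x_i\|/\gamma>\epsilon/2$. The function $h_i^\eta+m_i(\cdot,q_{-i})$ has a $\gamma^{-1}$-Lipschitz gradient. Moving from $x_i$ to $x_i^+$ therefore changes it by at most
$$-\gamma r^2+\frac{\gamma r\epsilon}8+\frac{\gamma r^2}2\le-\frac{\gamma r^2}4\le-5\tau .$$
Replace the two values of $h_i^\eta$ by their estimates, and round the arguments of the two values of $m_i$ to the nets. Each of these four operations costs at most $\tau$. Hence the new estimate $c^+$ satisfies
$$c^++m_i(a',a_{-i})\le c_i(a_i)+m_i(a)-\tau .$$
If $a'$ already belongs to $\mathcal A_i$, the equilibrium property gives $c_i(a_i)+m_i(a)\le c_i(a')+m_i(a',a_{-i})$. Thus $c^+\le c_i(a')-\tau$.

Every nonterminal iteration therefore creates an entry or lowers one by at least $\tau$. All entries lie in $[-R_h,R_h]$, so there are at most $T-1$ such iterations. ∎

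For a fixed coupling, $k$, $\ell$ and $N$ are constants. This proves Theorem 1.1(i).

**Remark 3.1.** For fixed $N$, step 1 can be done by enumeration, so the work between oracle calls is also polynomial, given projections. The exponents are not optimized. For potential couplings, the scheme of [20] has a better dependence on $\eta$ and $\epsilon$ and does not require $k$ to be fixed.

## 4 Hardness through a Zero-Sum Pair

In this section $M$ is fixed and all variables are unconstrained. Constraints are restored in Section 5.3.

### 4.1 Quadratic Models

A *model* is a tuple $H=(H_1,\dots,H_N)$ of symmetric matrices, where $H_i$ acts on $q_i$ and on finitely many private variables, such that
$$A_H\triangleq\operatorname{diag}(H_1,\dots,H_N)+M$$
is invertible. Here $M$ is padded with zeros. The map $x\mapsto A_Hx$ is the pseudo-gradient of the game with private costs $\frac12x_i^\top H_ix_i$.

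In an instance of $\mathsf{ZERO}_H(s)$, each player receives at most $s$ *new* private variables with cost $\frac12\|\cdot\|^2$. This extends $A_H$ by an identity block, and we keep the same symbol. Each player also receives a perturbation $g_i(x_i)$ whose gradient is bounded by $s$ and is $s$-Lipschitz. The oracle returns $g_i$ and $\nabla g_i$. Writing $\nabla g(x)=(\nabla g_i(x_i))_i$, a solution is a point with
$$\|A_Hx+\nabla g(x)\|\le1/s .$$
We say that $H$ is *hard* if $\mathsf{ZERO}_H$ is hard.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$.

**Lemma 4.1 (Truncation).** *Let $\Lambda=\max\{1,\|A_H^{-1}\|\}$ and $b\ge1$. Suppose that each $\nabla g_i$ is $b$-Lipschitz and $\|\nabla g_i(x_i)\|\le\|x_i\|/(10\Lambda)+b$. Then there are functions $\hat g_i$, supported in $Cb\,\mathbb B$, whose gradients are bounded by $Cb$ and are $Cb$-Lipschitz, such that*
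$$\|A_Hx+\nabla\hat g(x)\|\le1\quad\Longrightarrow\quad\nabla\hat g(x)=\nabla g(x).$$
*A query to $\hat g_i$ costs two queries to $g_i$.*

*Proof.* Put $R=2\Lambda(5\sqrt Nb+1)$ and $\hat g_i(x_i)=\chi(\|x_i\|/R)(g_i(x_i)-g_i(0))$. The product rule gives $\|\nabla\hat g_i(x_i)\|\le\|x_i\|/(2\Lambda)+5b$, as well as the stated bounds. Since $\|A_Hx\|\ge\|x\|/\Lambda$, a residual of at most one forces $\|x\|\le R$. ∎

A *template over $H$* is a fixed game with $C^\infty$ private costs $h_i^0$ such that each $h_i^0-\frac12x_i^\top H_ix_i$ has bounded gradient and Hessian. Its pseudo-gradient $F^0$ differs from $A_Hx$ by a bounded map. Hence $F^0$ is proper, and it has a zero by Brouwer's theorem.

The template is *regular* if the Jacobian of $F^0$ is invertible at every zero. The zero set $\mathcal Z$ is then finite, and
$$\operatorname{dist}(x,\mathcal Z)\le C\|F^0(x)\|\quad\text{for all }x.\tag{1}$$
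Indeed, (1) holds near $\mathcal Z$ by regularity, at infinity by linear growth, and elsewhere by compactness. Each $\bar x\in\mathcal Z$ has a *local model* $H(\bar x)=(\nabla^2h_i^0(\bar x_i))_i$. The template is *separated* if any two distinct zeros differ in the block of every player.

**Lemma 4.2 (Planting).** *If $H$ has a regular separated template whose local models are all hard, then $H$ is hard.*

*Proof.* Given $\Phi$, construct the corresponding instance of $\mathsf{ZERO}_{H(\bar x)}(s)$ for every $\bar x\in\mathcal Z$. By adding unused variables, we may assume that all these instances have the same new variables. Let $\hat g_i^{\bar x}$ be their truncated perturbations.

Add the new variables to the template with cost $\frac12\|\cdot\|^2$. The bound (1) persists with a constant independent of $s$. For $\rho=c/s^3$, define
$$h_i(x_i)=h_i^0(x_i)+\rho^2\sum_{\bar x\in\mathcal Z}\hat g_i^{\bar x}\big((x_i-\bar x_i)/\rho\big).$$
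The gradient of the added term is bounded by $C\rho s$ and is $Cs$-Lipschitz. For small $c$, we thus obtain an instance of $\mathsf{ZERO}_H(2s/\rho)$. Let $F$ be its pseudo-gradient.

At a solution we have $\|F(x)\|\le\rho/(2s)$, and so $\|F^0(x)\|\le C\rho s$. By (1), $x=\bar x+\rho x'$ for some $\bar x\in\mathcal Z$ and some $x'$ with $\|x'\|\le Cs$. By separation, the terms attached to the other zeros vanish near $x_i$ for every $i$. Taylor's theorem gives
$$F(x)/\rho=A_{H(\bar x)}x'+\nabla\hat g^{\bar x}(x')+\mathcal O(\rho s^2).$$
For small $c$, the remainder is at most $1/(2s)$. By Lemma 4.1, $x'$ solves the instance attached to $\bar x$. ∎

**Lemma 4.3 (Deformation).** *Hardness is constant along every continuous path of models. Appending a private variable with cost $tz^2/2$, where $t\ne0$, preserves hardness. If $t>0$, removing that variable also preserves hardness.*

*Proof.* Let $H'$ and $H''$ be sufficiently close to a model $H$. Consider the template over $H'$ given by
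$$h_i^0(x_i)=\tfrac12x_i^\top H_i'x_i+\tfrac12\chi(\|x_i\|)\,x_i^\top(H_i''-H_i')x_i .$$
The Jacobian of $F^0$ is everywhere within $1/(2\|A_H^{-1}\|)$ of $A_H$, so $F^0$ is injective. Its only zero is the origin, with local model $H''$. By Lemma 4.2 and symmetry, hardness is locally constant.

An appended variable can be ignored by the perturbations. If $t>0$, we can deform $t$ to $1$ and count the variable among the new ones. ∎

### 4.2 The Rotation Construction

Let $D$ be a model without private variables, and write $A=D+M$. Let $I=\{a,b\}$ consist of two coordinates owned by different players, and let $R$ contain all other coordinates. We call $I$ a *zero-sum pair* of $D$ if $A_{RR}$ is invertible and
$$A_{II}-A_{IR}A_{RR}^{-1}A_{RI}=\begin{pmatrix}0&\sigma\\ \sigma'&0\end{pmatrix},\qquad\sigma\sigma'<0.\tag{2}$$

**Theorem 4.1.** *A model with a zero-sum pair is hard.*

The idea is to make both players trace the same discrete rotation of the point $q_a+\mathrm iq_b$ in their private variables. One player requires the endpoint to be real, and the other requires it to be imaginary. The point must therefore be near zero, and there the first player faces a saddle problem. The costs are discrete versions of the dual action functional of Clarke and Ekeland [4].

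*Proof.* Exchanging $a$ and $b$ if necessary, assume that $\sigma>0>\sigma'$. Let $g$ be an instance of $\mathsf{SAD}(s)$ on $\mathbb R^J\times\mathbb R^J$.

*Step 1: The instance.* Give the owner of $a$ the variables $\alpha,\beta\in\mathbb R^J$, and give the owner of $b$ the variables $\alpha',\beta'\in\mathbb R^J$. Write $y_j=\alpha_j+\mathrm i\beta_j$ and $y_j'=\alpha_j'+\mathrm i\beta_j'$.

Let $P$ be the lower triangular $J\times J$ matrix with ones on the diagonal and twos below it. Its inverse has ones on the diagonal and entries $\pm2$ below it, so $\|P\|,\|P^{-1}\|\le2J$. Set
$$K=CJ,\qquad\delta=\frac1{8JK},\qquad\theta=\frac\delta{2J+1},\qquad\rho=\frac{c\,\theta}{Js}.$$
With $W(y)=\frac K2(|y|-1)_+^2$ and $u=q_a\mathbf 1+P\beta$, define
$$
\begin{aligned}
\psi&=\sum_{j=1}^JW(y_j)-\alpha^\top u+\rho^2g(\alpha/\rho,u/\rho),\\
\psi'&=\sum_{j=1}^JW(y_j')-\beta'^\top(q_b\mathbf 1-P\alpha').
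\end{aligned}
$$
Add $2\sigma\psi$ to the private cost of the owner of $a$, and $2|\sigma'|\psi'$ to that of the owner of $b$.

We check that this has the required form. Take $z=\sqrt{2\sigma K}(\alpha,\beta)$ as the new variables. Since $\nabla W(y)=K(y-\Pi_{\mathbb B}[y])$, the function $2\sigma\sum_jW(y_j)-\frac12\|z\|^2$ has a $1$-Lipschitz gradient bounded by $\sqrt{2\sigma KJ}$. The quadratic form $2\sigma\alpha^\top u$ has Hessian norm $\mathcal O(\sqrt{J/K}+J/K)$ in $(q_a,z)$. This is below $1/(10\Lambda)$ when the constant in $K$ is large. The second player is treated in the same way.

Lemma 4.1 now yields an instance of $\mathsf{ZERO}_D(s')$ with $s'=\mathrm{poly}(s)$. The truncation is inactive at its solutions.

*Step 2: Two trajectories.* Consider a solution. The equations for the coordinates in $R$ are linear, and we eliminate them using (2). If the polynomial $s'$ is large enough, each of
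$$\nabla_{(\alpha,\beta)}\psi,\qquad\nabla_{(\alpha',\beta')}\psi',\qquad\partial_{q_a}\psi+\tfrac12q_b,\qquad\partial_{q_b}\psi'-\tfrac12q_a\tag{3}$$
has norm at most $c\rho/(Js)$. The term containing $g$ contributes at most $CJ\rho s$ to these expressions.

Put $\zeta=q_a+\mathrm iq_b$. For $0\le j\le J$, define
$$\zeta_j=q_a+2\sum_{l\le j}\beta_l+2\mathrm i\sum_{l>j}\alpha_l,\qquad \zeta_j'=-2\sum_{l>j}\beta_l'+\mathrm i\Big(q_b-2\sum_{l\le j}\alpha_l'\Big).$$
These definitions and the last two expressions in (3) give, for small $c$,
$$|\zeta_0-\zeta|\le\theta,\qquad|\zeta_0'-\zeta|\le\theta,\qquad\operatorname{Im}\zeta_J=0,\qquad\operatorname{Re}\zeta_J'=0.\tag{4}$$

We have $\nabla W(y)=w(|y|)\,y$, where $w(t)=K(1-1/t)_+$ is $K$-Lipschitz. Also,
$$\zeta_j-\zeta_{j-1}=-2\mathrm iy_j,\qquad\tfrac12(\zeta_{j-1}+\zeta_j)=u_j+\mathrm i(P^\top\alpha)_j .$$
By the first expression in (3), this midpoint equals $w(|y_j|)y_j+e_j$ with $|e_j|\le\theta$. Therefore
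$$\zeta_{j-1}-e_j=(w(|y_j|)+\mathrm i)\,y_j,\qquad\zeta_j-e_j=(w(|y_j|)-\mathrm i)\,y_j.\tag{5}$$
The primed sequence has increments $-2\mathrm iy_j'$ and midpoints $-(P^\top\beta')_j+\mathrm i(q_b\mathbf 1-P\alpha')_j$. By the second expression in (3), it also satisfies (5), with its own errors.

*Step 3: Both trajectories stay near zero.* The map $t\mapsto t\sqrt{1+w(t)^2}$ is an increasing bijection of $[0,\infty)$ with a $1$-Lipschitz inverse. Define
$$\omega\Big(t\sqrt{1+w(t)^2}\Big)=\frac{w(t)-\mathrm i}{w(t)+\mathrm i}.$$
Then $|\omega|=1$, and $\omega$ is $2K$-Lipschitz. Equation (5) becomes
$$\zeta_j-e_j=\omega(|\zeta_{j-1}-e_j|)\,(\zeta_{j-1}-e_j).$$
Let $r=|\zeta|$. Each step changes the modulus by at most $2\theta$, so $|\zeta_{j-1}-e_j|$ is within $\delta$ of $r$ for every $j$. It follows that
$$|\zeta_j-\omega(r)\zeta_{j-1}|\le2\theta+2K\delta(r+\delta).$$
Summing over $j$ and using (4), we obtain
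$$|\zeta_J-\omega(r)^J\zeta|\le\delta+2JK\delta(r+\delta)=\delta+\tfrac14(r+\delta).$$
The same estimate holds for $\zeta_J'$. Since $\zeta_J$ is real and $\zeta_J'$ is imaginary,
$$r\le|\operatorname{Im}(\omega(r)^J\zeta)|+|\operatorname{Re}(\omega(r)^J\zeta)|\le2\delta+\tfrac12(r+\delta).$$
Thus $r\le5\delta$. By (5), $|y_j|\le r+\delta\le6\delta<1$ for all $j$.

*Step 4: Decoding.* The function $W$ vanishes near every $y_j$. Hence
$$\nabla_\alpha\psi=-u+\rho\nabla_1g(\alpha/\rho,u/\rho),\qquad\nabla_\beta\psi=P^\top\big(-\alpha+\rho\nabla_2g(\alpha/\rho,u/\rho)\big).$$
Both vectors have norm at most $c\rho/(Js)$, and $\|P^{-1}\|\le2J$. For small $c$, the point $(\alpha/\rho,u/\rho)$ therefore solves the given instance of $\mathsf{SAD}(s)$. Proposition 2.1 completes the proof. ∎

## 5 Games with Unsolvable Couplings

A model with a zero-sum pair may need concave private costs. On a bounded domain, these create additional equilibria on the boundary. We must therefore transfer hardness to a model with strongly convex costs. This is where the nonexistence of pure equilibria is used.

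Draw an arc from $j$ to $i$ whenever $M_{ij}\ne0$. In Sections 5.1 and 5.2 we make the following assumption.

> **Assumption B.** The matrix $M$ is unsolvable, and its graph is strongly connected.

### 5.1 Raising the Index

A model is *stiff* if all eigenvalues of all $H_i$ exceed $\|M\|$ in modulus. This condition by itself makes $A_H$ invertible. The *index* of a stiff model is the vector $\kappa\in\mathbb Z_{\ge0}^N$, where $\kappa_i$ counts the negative eigenvalues of $H_i$.

Consider two stiff models with the same index. After appending positive variables to equalize dimensions, we can join them through stiff models by rotating eigenbases and moving eigenvalues. By Lemma 4.3, hardness of a stiff model depends only on its index. We may thus say that *$\kappa$ is hard*. The same lemma shows that
$$\kappa\text{ is hard and }\kappa'\ge\kappa\quad\Longrightarrow\quad\kappa'\text{ is hard}.\tag{6}$$

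For a model $D$ without private variables, let $D[\kappa]$ be obtained by giving each player $i$ another $\kappa_i$ variables, each with cost $-(\|M\|+1)z^2/2$.

**Lemma 5.1.** *Every model $D$ without private variables can be joined, through such models, to a stiff one. If some $D_i$ has a negative eigenvalue, the stiff model can be chosen to have nonzero index.*

*Proof.* Choose orthonormal bases in which all $D_i$ are diagonal. The determinant of $D+M$ is affine in each diagonal entry. It is therefore nonzero on at least one of the two half-lines starting at the current value of that entry. Moving the entries one at a time, we can make each of them exceed any prescribed $K>\|M\|$ in modulus.

If some entry $d$ is negative, treat it last. When its turn comes, its scalar Schur complement is at most $d+\|M\|^2/(K-\|M\|)$. This is negative for large $K$, so $d$ can be decreased without bound. ∎

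**Lemma 5.2.** *Suppose that Assumption B holds. If $\kappa+\nu$ is hard for every nonzero $\nu\in\mathbb Z_{\ge0}^N$, then $\kappa$ is hard.*

*Proof.* Take finite data $(\mathcal A_i,c_i)$ without a pure equilibrium.

*Step 1: A template with no locally optimal zero.* For small $t>0$, put
$$\varphi_i(y)=t^2\log\sum_{a\in\mathcal A_i}\exp\Big(\frac{a^\top y-c_i(a)}{t^2}\Big)+\frac t2\|y\|^2,\qquad h_i^0(q_i)=\varphi_i^*(q_i)-\frac t2\|q_i\|^2,$$
where $\varphi_i^*$ is the convex conjugate. Let $y_i=\nabla\varphi_i^*(q_i)$. Let $\bar a_i$ and $\Sigma_i$ be the mean and covariance of the distribution on $\mathcal A_i$ with weights proportional to $\exp((a^\top y_i-c_i(a))/t^2)$. Then
$$q_i=\bar a_i+ty_i,\qquad\nabla h_i^0(q_i)=y_i-tq_i,\qquad\nabla^2h_i^0(q_i)=(t^{-2}\Sigma_i+tI)^{-1}-tI.\tag{7}$$
In particular, $\nabla h_i^0(q_i)=(t^{-1}-t)q_i-\bar a_i/t$. This is a template over the stiff model $(t^{-1}-t)I$, whose index is zero.

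We claim that, for small $t$, at every zero some player's Hessian has a negative eigenvalue. Suppose otherwise. Then there are $t\to0$ and corresponding zeros $q$ at which all these Hessians are positive semidefinite. By (7), $\Sigma_i\preceq tI$. Along a subsequence, the distributions therefore converge to point masses at some $a_i^*\in\mathcal A_i$.

At a zero we have $y=tq-Mq$, and so $q=\bar a+t(tq-Mq)$. Thus $q\to a^*$ and $y\to-Ma^*$. Eventually $a_i^*$ has the largest weight, so it maximizes $a^\top y_i-c_i(a)$ over $\mathcal A_i$. In the limit, it minimizes $c_i(a)+a^\top(Ma^*)_i$. This makes $a^*$ a pure equilibrium, a contradiction. We now fix a small $t$.

*Step 2: Regularity.* By Sard's theorem, $F^0$ has arbitrarily small regular values $v$. Subtracting $v_i^\top q_i$ from each $h_i^0$ makes the template regular. By properness, the new zeros lie close to the old zero set, so the claim of Step 1 persists.

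*Step 3: Separation.* Suppose that two distinct zeros $\bar q,\bar q'$ agree exactly in the blocks of a nonempty set $I$ of players. For each $j\notin I$, add to $h_j^0$ the function $\vartheta_j^\top q_j$, multiplied by a bump that equals one near $\bar q_j$ and vanishes near $\bar q_j'$.

For small $\vartheta$, this preserves regularity, the number of zeros and the claim of Step 1. It creates no new coincidence of blocks. The zero $\bar q'$ stays fixed. The zero $\bar q$ moves, to first order, by $-A^{-1}(0,\vartheta)$, where $A$ is the Jacobian at $\bar q$.

If the $I$-blocks of this vector vanished for all $\vartheta$, the subspace $\{q_I=0\}$ would be invariant under $A^{-1}$, and hence under $A$. Then $M_{ij}=0$ for all $i\in I$ and $j\notin I$, contradicting strong connectivity. Some small $\vartheta$ therefore removes a coincidence. Finitely many repetitions give a separated template.

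*Step 4: Planting.* Append $\kappa_i$ negative variables for each player $i$. We obtain a regular separated template over a stiff model of index $\kappa$. Its local models have the form $D[\kappa]$, where some $D_i$ has a negative eigenvalue. By Lemma 5.1, each is joined to a stiff model of index $\kappa+\nu$ with $\nu\ne0$, and is therefore hard. Lemma 4.2 applies. ∎

### 5.2 Large Indices Are Hard

Let $\mathcal V$ be the set of tuples $v=(v_i)$ of nonzero vectors such that $v_i^\top M_{ij}v_j\ne0$ whenever $M_{ij}\ne0$. This set is open and dense. For $v\in\mathcal V$, the scalar matrix $M^v=(v_i^\top M_{ij}v_j)$ has the same graph as $M$. When we use $v$ to define coordinates, we normalize each $v_i$, complete it to an orthonormal basis, and call it the *leading coordinate* of player $i$. Below, $e_1,\dots,e_N$ are the unit vectors of $\mathbb Z^N$.

**Lemma 5.3.** *Suppose that Assumption B holds. Then either the index $0$ is hard, or the hardness of $\kappa$ depends only on $\sum_i\kappa_i$.*

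*Proof.* Fix $v\in\mathcal V$ and two players $i\ne j$, with leading coordinates $a,b$. For diagonal $D$, the off-diagonal entries $\sigma,\sigma'$ of the Schur complement in (2) are rational functions of $(d_r)_{r\in R}$.

Neither vanishes identically. To see this, expand $\sigma$ in the variables $1/d_r$, and take a shortest path from $b$ to $a$ in $M^v$. Up to sign, the coefficient of $\prod1/d_r$, taken over the interior vertices of this path, is the product of the entries along the path. No other ordering of these vertices contributes, because the path is shortest. The argument for $\sigma'$ is the same.

We can thus choose all $d_r>\|M\|$ with $\sigma\sigma'\ne0$. Choose $d_a,d_b$ so that the Schur complement has zero diagonal.

If $\sigma\sigma'<0$, this model is hard by Theorem 4.1. Adding $t\ge0$ to both $d_a$ and $d_b$ gives the Schur determinant $t^2-\sigma\sigma'>0$. For large $t$ we reach a stiff model of index $0$, which is therefore hard.

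If $\sigma\sigma'>0$, add $t$ to $d_a$ and subtract $t$ from $d_b$. The Schur determinant $-t^2-\sigma\sigma'$ never vanishes. Letting $t\to\pm\infty$ joins stiff models of indices $e_j$ and $e_i$. Applying this path to $D[\kappa]$ shows that $\kappa+e_i$ is hard if and only if $\kappa+e_j$ is hard. If $0$ is not hard, this second case occurs for every pair of players. ∎

We will use the following elementary fact.

**Lemma 5.4.** *If two nonzero bilinear forms have a nonnegative product everywhere, then one is a positive multiple of the other.*

*Proof.* Two nonzero linear forms with a nonnegative product are proportional. Near a point where both bilinear forms are nonzero, their ratio is therefore independent of each argument. It is a positive constant on an open set, and the resulting polynomial identity holds everywhere. ∎

**Lemma 5.5.** *Suppose that Assumption B holds. Then some index is hard.*

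*Proof.* By Theorem 4.1 and Lemmas 4.3 and 5.1, it suffices to find a model with a zero-sum pair.

We first show that $M^v$ has no weighted potential for some $v\in\mathcal V$. Suppose otherwise. Then $M_{ij}\ne0$ if and only if $M_{ji}\ne0$. By density and Lemma 5.4, $M_{ji}^\top$ is a positive multiple of $M_{ij}$. The weights for any one $M^v$ are then weights for $M$, which contradicts unsolvability.

Fix such a $v$, and put $B=M^v$. If $B_{ij}B_{ji}<0$ for some pair, make all other diagonal entries of $D$ large and choose the remaining two entries to obtain (2). We may therefore assume that $B_{ij}B_{ji}\ge0$ for all pairs.

After relabeling, there are distinct indices $1,\dots,r$, with $r\ge3$, such that
$$B_{12}B_{23}\cdots B_{r1}\ne B_{21}B_{32}\cdots B_{1r}.\tag{8}$$
Indeed, suppose that all such products agree. Every arc lies on a directed cycle, so it has a reverse arc of the same sign. We can then define positive weights along a spanning tree, and the equalities make them consistent on the other edges. This is Kolmogorov's criterion, and it would give $B$ a weighted potential.

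Choose $r$ minimal, and orient the cycle so that the left side of (8) is nonzero. This cycle has no chord. To see this, suppose that $B_{ij}\ne0$ for two nonadjacent vertices. This entry closes a shorter cycle with nonzero product, so minimality gives $B_{ji}\ne0$. Multiplying the equalities for the two shorter cycles and cancelling $B_{ij}B_{ji}$ contradicts (8).

The block of $\operatorname{diag}(d)+B$ on $\{3,\dots,r\}$ is therefore tridiagonal. By choosing its diagonal, we can give its determinant $\Delta$ any nonzero value. Eliminating this block yields the off-diagonal entries
$$(\sigma,\sigma')=(B_{12},B_{21})+\frac{(-1)^r}{\Delta}\big(B_{32}\cdots B_{r,r-1}B_{1r},\ B_{23}\cdots B_{r-1,r}B_{r1}\big).$$
By (8), the two vectors on the right are linearly independent. Thus $(\sigma,\sigma')$ ranges over a line that misses the origin, with one point removed. Such a line contains an open interval on which $\sigma\sigma'<0$.

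Choose a point of this interval. Taking all diagonal entries outside the cycle sufficiently large preserves the strict inequality. Finally, choose $d_1,d_2$ to obtain (2). ∎

### 5.3 Proof of the Lower Bound

**Theorem 5.1.** *If $M$ is unsolvable, then the model $KI$ is hard for every $K>\|M\|$.*

*Proof.* First let the graph be strongly connected, and suppose that the index $0$ is not hard. By Lemmas 5.3 and 5.5 and by (6), every $\kappa$ with sufficiently large $\sum_i\kappa_i$ is hard. An index that is not hard and has maximal sum then contradicts Lemma 5.2.

In general, some strongly connected component $\mathcal C$ has an unsolvable submatrix. Otherwise any finite game could be solved component by component in topological order, because earlier components only alter the private costs of later ones.

Take a hard instance for $\mathcal C$, and give all other players the cost $\frac K2\|q_i\|^2$ with no perturbation. Let $\mathcal U$ contain the players outside $\mathcal C$ that have a path to $\mathcal C$. Their equations involve only $q_{\mathcal U}$, so a residual of size $\theta$ forces $\|q_{\mathcal U}\|\le\theta/(K-\|M\|)$. The players in $\mathcal C$ are influenced only by $\mathcal C\cup\mathcal U$. Hence their original instance has residual at most $C\theta$. ∎

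**Lemma 5.6 (Localization).** *Let $\bar q\in\operatorname{int}Q$. If $KI$ is hard for the matrix $M(\bar q)$ for all large $K$, then $m$ is intractable.*

*Proof.* Let $(g_i)$ be an instance of $\mathsf{ZERO}_{KI}(s)$. Take its new variables as the $z_i$, let each $Z_i$ be the unit ball, and put $\bar x=(\bar q,0)$. Define
$$h_i^0(x_i)=-\nabla_{q_i}m_i(\bar q)^\top q_i+\tfrac12(q_i-\bar q_i)^\top\big(KI-\nabla^2_{q_iq_i}m_i(\bar q)\big)(q_i-\bar q_i)+\tfrac12\|z_i\|^2 .$$
The pseudo-gradient $F^0$ of the costs $h_i^0+m_i$ vanishes at $\bar x$, where its Jacobian is $A_{KI}$. For a large fixed $K$, it is $1$-strongly monotone and $C$-Lipschitz on $X$. The error bound for such maps [7, Theorem 2.3.3] gives
$$\|x-\bar x\|\le C\|x-\Pi_X[x-F^0(x)]\|,\qquad x\in X.\tag{9}$$

Set $\rho=c/s^3$ and $h_i=h_i^0+\rho^2g_i((x_i-\bar x_i)/\rho)$, and let $F$ be the resulting pseudo-gradient. Each $\nabla h_i$ is $Cs$-Lipschitz, and $\|F-F^0\|\le C\rho s$. For a large constant $C'$, this is a smooth instance of $\mathsf{CNE}_m(s')$ with $s'=C's^2/\rho$.

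Let $x$ be a $(1/s',1/s')$-CNE. Every element of $\partial^C_{1/s'}h_i(x_i)$ is within $Cs/s'$ of $\nabla h_i(x_i)$. Therefore
$$\|x-\Pi_X[x-F(x)]\|\le Cs/s'\le\rho/(2s).$$
By (9), $x=\bar x+\rho x'$ with $\|x'\|\le Cs$. The point $x-F(x)$ is then within $C\rho s$ of $\bar x$, so it lies in $X$. Hence $\|F(x)\|\le\rho/(2s)$. Since $m$ is $C^3$,
$$F(x)/\rho=A_{KI}x'+\nabla g(x')+\mathcal O(\rho s^2).$$
For small $c$, the point $x'$ solves the given instance. ∎

Theorem 5.1 and Lemma 5.6 prove Theorem 1.1(ii).

## 6 Applications

**Corollary 6.1 (Two players).** *A two-player bilinear coupling is tractable if $M_{12}=0$, if $M_{21}=0$, or if $M_{21}^\top$ is a positive multiple of $M_{12}$. Otherwise it is intractable.*

*Proof.* The listed cases are solvable. In any other case, Lemma 5.4 gives $v_1,v_2$ with $(v_1^\top M_{12}v_2)(v_2^\top M_{21}v_1)<0$. The actions $\pm v_1$ and $\pm v_2$, with zero private costs, form a game of matching pennies. ∎

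In particular, the exponential query bound of [3] persists for min-max objectives of the form $h_1(x_1)+q_1q_2-h_2(x_2)$ with scalar $q_1,q_2$.

**Corollary 6.2 (Differentiated substitutes).** *Let $m$ be bilinear with all $k_i=1$ and with $M_{ij}>0$ for $i\ne j$. Then $m$ is tractable if $M$ has a weighted potential, and intractable otherwise.*

*Proof.* Suppose that there is no weighted potential. A minimal cycle satisfying (8) is chordless, so it is a triangle, say $\{1,2,3\}$. Restrict attention to these players. Eliminating player 3 with diagonal entry $d>0$ gives
$$\sigma=M_{12}-M_{13}M_{32}/d,\qquad\sigma'=M_{21}-M_{23}M_{31}/d .$$
By (8), these vanish at different positive values of $d$. Between those values, a suitable choice of $d_1,d_2$ gives a zero-sum pair.

Increase $d_1$ and $d_2$ together, as in Lemma 5.3. Once they are large, the Schur complement on coordinate 3 is positive, and we can increase $d$ as well. Thus the index $0$ is hard for the three-player matrix. By Lemma 5.6 and Theorem 1.1(i), that matrix is unsolvable. Giving every other player a single action shows that $M$ is unsolvable. ∎

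With three or more firms, an arbitrarily small asymmetry can therefore make linear Cournot competition intractable, although its coupling remains strongly monotone.

**Corollary 6.3 (Cournot games).** *Let $N\ge2$, $Q_i=[0,q_{\max}]$ and $m_i(q)=-q_i\,p(\sum_jq_j)$, where $p$ is $C^3$ and $p'<0$. Then $m$ is tractable if*
$$\Gamma(S)\triangleq p'(S)+\min\{S,q_{\max}\}\,p''(S)\le0\quad\text{for all }S\in[0,Nq_{\max}],$$
*and intractable otherwise.*

*Proof.* With $S=\sum_jq_j$, we have $M_{ij}(q)=-(p'(S)+q_ip''(S))$.

If $\Gamma\le0$, all these entries are nonnegative on $Q$. For any finite data, the smallest best response of each firm is then a nonincreasing function of its rivals' total output. A game with finite real action sets and such best responses has a pure equilibrium [11, 17]. Hence $m$ is solvable.

Otherwise, let $S_0=\inf\{S:\Gamma(S)>0\}$. Then $0<S_0<Nq_{\max}$ and $\Gamma(S_0)=0$, so $p''(S_0)>0$. For a total output $S$, give firm 1 the output $\min\{S,q_{\max}\}$ and split the remainder equally among the others. At $S_0$ we have $q_2<q_1$, so $M_{21}>M_{12}=0$.

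For some $S$ slightly above $S_0$, we thus have $M_{12}<0<M_{21}$. These inequalities persist at a nearby interior point $\bar q$. The matrix $M(\bar q)$ contains matching pennies and is unsolvable. ∎

The criterion is Novshek's existence condition [17], adjusted for capacities. It holds for every concave demand with $p'<0$. For $p(S)=e^{-S}$, the game is tractable when $q_{\max}\le1$ and intractable when $q_{\max}>1$.

**Remark 6.1.** For general nonlinear couplings, tractability does not imply solvability. On $[-1,1]^2$, take $m_1=-\min\{q_1,0\}^4q_2$ and $m_2=-\max\{q_1,0\}^4q_2$. The actions $\pm1$, with $c_1=0$ and $c_2(q_2)=q_2/2$, admit no pure equilibrium.

Three single-player computations nevertheless give an approximate CNE. Player 2 finds a stationary point against $q_1=0$, and player 1 responds. If $q_1\le0$, the condition of player 2 is unchanged. If $q_1>0$, the condition of player 1 does not involve $q_2$, so player 2 can respond once more.

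## 7 Conclusions

For a fixed bilinear coupling, approximate CNE have polynomial sample complexity for all private costs exactly when pure equilibria exist for all private costs. Potentiality is one source of this property. Supermodularity and Novshek's condition are others, and Algorithm 1 handles them all.

Several questions remain. We do not know the optimal dependence on $\eta$, $\epsilon$ and $k$ for solvable couplings. We also do not know whether a nonlinear coupling is tractable whenever all its linearizations are solvable.

## Appendix A. Proof of Proposition 2.1

Step 2 uses the replication gadget of [2, 3], with simple comparators in place of their Boolean circuits. Put $\varrho=\epsilon_0/2$.

*Step 1: A smooth map.* Let $\delta_0=\epsilon_0/(4\lambda)$ and $T=\lceil4d/\epsilon_0\rceil$. For $0\le t<T$, shift the cubical grid of side $\delta_0$ by $(t\delta_0/T)\mathbf 1$. Let $c_t(u)$ be the projection onto $[0,1]^d$ of the center of the cell containing $u$.

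Choose a smooth $\delta_0$-periodic function $\beta$ with values in $[0,1]$ that vanishes near $\delta_0\mathbb Z$ and equals one at distance at least $\delta_0/(3T)$ from it. Its first two derivatives can be taken of size $\mathrm{poly}(d)$. Define
$$E(u)=\frac1T\sum_{t=0}^{T-1}\Phi(c_t(u))\prod_{a=1}^d\beta(u_a-t\delta_0/T).$$
The map $E:\mathbb R^d\to[0,1]^d$ is smooth, and its first two derivatives are bounded by $\mathrm{poly}(d)$. Its value and Jacobian cost $T$ queries.

At any $u$, at most $d$ of the products differ from one. Hence $\|E-\Phi\|_\infty\le\lambda\delta_0+d/T\le\varrho$ on the cube. With $V(u)=E(u)-u$, it suffices to find a point of the cube with $\|V\|_\infty\le\varrho$.

*Step 2: A min-max problem.* Let $\tau=1/\lceil48d/\varrho^2\rceil$, and let $n\ge2$ be an integer to be chosen below. For $a\in[d]$ and $|j|\le n$, introduce $x_{aj},y_{aj}\in[0,1]^d$, and put $w_{aj}=y_{aj}-x_{aj}$. With the smooth step $\varsigma(t)=1-\chi(t+1)$, define
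$$o_a=\sum_j\|w_{aj}\|^2,\qquad u_a=\varsigma(o_a-2d),\qquad p_a=\varsigma(V_a(u)/\varrho),\qquad G_a=\sum_jV(x_{aj})^\top w_{aj},$$
$$\phi(x,y)=\sum_ap_aG_a+\frac\tau2\sum_{a,j}j\,\|w_{aj}\|^2 .$$
Put $\Delta_a=2\sum_bG_b\,\partial p_b/\partial o_a$ and $\mu_{aj}=j\tau+\Delta_a$. Then
$$\nabla_{y_{aj}}\phi=p_aV(x_{aj})+\mu_{aj}w_{aj},\qquad\nabla_{x_{aj}}\phi=-\nabla_{y_{aj}}\phi+p_aDV(x_{aj})^\top w_{aj}.$$

Let $\theta=\tau/(6n)$. Suppose that a feasible pair $(x,y)$ satisfies
$$\nabla_x\phi^\top(x-x')\le\theta,\qquad\nabla_y\phi^\top(y'-y)\le\theta\quad\text{for all feasible }x',y'.\tag{10}$$
We claim that $u$, or one of the points $x_{aj}$, satisfies $\|V\|_\infty\le\varrho$. Assume that no $x_{aj}$ does.

Test (10) with the single-block deviations $y'_{aj}=x_{aj}$ and $x'_{aj}=y_{aj}$. This gives
$$|\mu_{aj}|\,\|w_{aj}\|^2\le p_a\Lambda\|w_{aj}\|+\theta,\tag{11}$$
where $\Lambda=\mathrm{poly}(d)\ge1$ does not depend on $n$. Thus $\|w_{aj}\|\le\max\{\theta,2\Lambda/|\mu_{aj}|\}$. We also have $\|w_{aj}\|\le\sqrt d$.

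For fixed $a$, the numbers $\mu_{aj}$ have spacing $\tau$, so at most one has modulus below $\tau/2$. Summing a harmonic series gives $\sum_j\|w_{aj}\|\le\mathrm{poly}(d)\log n$. Hence $|\Delta_a|\le\mathrm{poly}(d)\log n$. Choose $n=\mathrm{poly}(d)$ so that this bound is at most $n\tau-1$. For each $a$, at least $1/\tau$ indices $j$ then satisfy $|\mu_{aj}|\le1$.

If $p_a=0$, then (11) gives $o_a\le d+2(2n+1)\theta/\tau\le2d$. Hence $u_a=0$.

If $p_a=1$, consider an index $j$ with $|\mu_{aj}|\le1$, and test (10) with $y'_{aj}=E(x_{aj})$. This gives
$$\|V(x_{aj})\|^2\le\theta+2\|V(x_{aj})\|\,\|w_{aj}\|+\|w_{aj}\|^2 .$$
Since $\|V(x_{aj})\|>\varrho$ and $\theta\le\varrho^2/4$, we obtain $\|w_{aj}\|\ge\varrho/4$. Therefore $o_a\ge\varrho^2/(16\tau)\ge3d$, and $u_a=1$.

Now $V_a(u)<0$ would imply $p_a=0$, and hence $u_a=0$. Likewise, $V_a(u)>\varrho$ would imply $p_a=1$, and hence $u_a=1$. Both are impossible, because $E_a(u)\in[0,1]$. This proves the claim.

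*Step 3: Removing the constraints.* Let $\mathcal K=[0,1]^J$ be the feasible set of each of $x$ and $y$, where $J=d^2(2n+1)$. The formula for $\phi$ is smooth on $\mathbb R^{2J}$. Multiply it by a cutoff that equals one on $[-1,2]^{2J}$ and is supported in $[-2,3]^{2J}$. The resulting function $\hat\phi$ has gradient and Hessian bounded by some $L=\mathrm{poly}(d)\ge1$.

Set $\iota=\theta/(5L^2\sqrt J)$ and
$$\Psi(x,y)=\tfrac12\operatorname{dist}(x,\mathcal K)^2-\tfrac12\operatorname{dist}(y,\mathcal K)^2+\iota\hat\phi(x,y).$$
Suppose that $\|\nabla\Psi(x,y)\|\le\iota^2$. Then $x$ and $y$ are within $2\iota L$ of their projections $\bar x,\bar y$ onto $\mathcal K$. Consequently, both
$$\nabla_x\phi(\bar x,\bar y)+(x-\bar x)/\iota\qquad\text{and}\qquad\nabla_y\phi(\bar x,\bar y)-(y-\bar y)/\iota$$
have norm at most $5\iota L^2=\theta/\sqrt J$. The vectors $x-\bar x$ and $y-\bar y$ are normal to $\mathcal K$ at $\bar x$ and $\bar y$. Hence $(\bar x,\bar y)$ satisfies (10).

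Finally, the gradient of $\Psi-\frac12(\|x\|^2-\|y\|^2)$ is bounded and Lipschitz, with constants $\mathrm{poly}(d)$. The orthogonal change of variables $\alpha=(y-x)/\sqrt2$, $u=(x+y)/\sqrt2$ turns the quadratic part into $-\alpha^\top u$. We have thus constructed an instance of $\mathsf{SAD}(\mathrm{poly}(d))$ whose solutions yield $\epsilon_0$-fixed points of $\Phi$. Each oracle call, and the final decoding, uses $\mathrm{poly}(d)$ queries. ∎
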